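\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\BSE}{B^{\rm SE}}
\newcommand{\eps}{\varepsilon}

\title{The Approximation Threshold for Stackelberg Routing\\ Against Flooding Attacks on Multicommodity Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router commits to paths for its traffic, and an attacker who sees them spends a traffic budget on flooding edges. Grimsman, Hespanha and Marden analyzed this game on parallel links and left general networks open. We determine how well the router's Stackelberg policy can be approximated on directed networks with any number of source--destination pairs. The loss is the least traffic that must be dropped to fit the remaining capacities. For every fixed $\gamma>\ee/(\ee-1)$, a polynomial-time algorithm finds a policy whose worst-case loss is at most $\gamma$ times the optimum. Unless $\mathrm{P}=\mathrm{NP}$, no fixed ratio below $\ee/(\ee-1)$ is possible, and even a single pair admits no polynomial-time approximation scheme. If the budget is only known to lie in a given finite set, then any attainable list of loss targets can be met within the same factor $\gamma$ by one policy. Finally, when every pair is highly connected relative to the budget, the parallel-network loss formula gives the Stackelberg value up to a vanishing relative error.
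\end{abstract}

\section{Introduction}

This paper studies how to route traffic when an adversary will observe the routes and then flood selected edges, as in the Crossfire attack \cite{kang}. Grimsman, Hespanha and Marden \cite{ghm} model this as a zero-sum Stackelberg game between a \emph{router} and a budget-limited \emph{attacker}. For parallel networks, they prove that the attacker's best response is NP-hard, characterize when Stackelberg equilibria are also Nash, and study uncertainty about the budget. They also show that on other networks a best response may combine edges from several cuts. The question that matters most to an operator remains: can a good routing policy be computed on a general network?

Related games suggest that this is difficult. The game between an evader who picks a path and an inspector who picks one edge reduces to network flow \cite{ww}. With several inspected edges, relaxations based on edge marginals \cite{tsai} can be inexact, and both best responses are NP-hard \cite{jain}. Maximum robust flow is tractable for one failing edge \cite{aneja} and NP-hard for two \cite{mat}, and its published approximation ratios grow linearly with the number of failures \cite{bno,mat}. Those ratios concern surviving traffic, whereas the objective here and in \cite{ghm} is blocked traffic. Fu and Modiano \cite{fu} approximate the attacker's problem in a different flooding model, with the users' paths given. Wang and Wang \cite{wang} obtain a $2$-approximation for the leader of a vertex-coverage game under matroid constraints by relaxing the follower's problem. We are not aware of a published approximation guarantee for the router in the game of \cite{ghm}.

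We allow any directed network and any number of source--destination pairs, and prove the following.
\begin{enumerate}
\item Theorems \ref{thm:hard} and \ref{thm:main} show that, unless $\mathrm P=\mathrm{NP}$, the threshold for approximating the router's problem in polynomial time is $\ee/(\ee-1)\approx1.582$. The lower bound uses many pairs. For one pair, Theorem \ref{thm:single} rules out an approximation scheme under the same assumption.
\item Theorem \ref{thm:conn} shows that the edge-by-edge formula of \cite{ghm} gives asymptotically the correct Stackelberg value when every pair is highly connected relative to the budget.
\item Theorem \ref{thm:info} extends the optimal ratio to a router who only knows a finite set of possible budgets.
\end{enumerate}

The constant is familiar from budgeted maximum coverage \cite{kmn,as,feige}, which is essentially the attacker's problem against a fixed policy. An approximate best response for the attacker does not by itself solve the router's problem, because the router has exponentially many paths and a hard best response of its own. Our main tool is Lemma \ref{lem:few}. It shows that, against any policy, all the ways of dividing the budget can be dominated by a constant number of them at almost no cost in a fractional relaxation. This leads to a linear program of polynomial size. The degree of the polynomial is very large, so the result locates the complexity threshold and is not yet a practical method.

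\section{Model}

The network is a directed graph with edge set $E$, where $m=|E|$, and capacities $c_e>0$. Each source--destination pair $(s_i,t_i)$ has a demand $r_i$. A \emph{routing policy} $f$ assigns an amount $f_P\ge0$ to each simple path $P$ joining a pair. The paths of pair $i$ must carry $r_i$ in total, and the loads $f_e:=\sum_{P\ni e}f_P$ must satisfy $f_e\le c_e$. We assume that the set $\mathcal F$ of policies is nonempty and that all input numbers are rational.

The attacker has a budget $b>0$, called $r^a$ in \cite{ghm}. It chooses $f^a$ with $0\le f^a_e\le c_e$ and $\sum_ef^a_e\le b$. Traffic is not rerouted after the attack. The blocked traffic $B(f,f^a)$ is the minimum of $\sum_Pd_P$ subject to
\[
0\le d_P\le f_P,\qquad \sum_{P\ni e}(f_P-d_P)\le c_e-f_e^a\quad\text{for all }e .
\]
This is the throughput reduction used in \cite{fu}. On a parallel network it equals $\sum_e\max\{f_e+f_e^a-c_e,0\}$, the payoff in \cite{ghm}. Define
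\[
B^*(f,b):=\max_{f^a}B(f,f^a),\qquad \BSE(b):=\min_{f\in\mathcal F}B^*(f,b).
\]
A minimizing $f$ and a best response to it form a Stackelberg equilibrium (SE).

For $A\subseteq E$, let $C(A):=\sum_{e\in A}c_e$, let $f[A]$ be the traffic on paths that meet $A$, and let $p_b(A):=\max\{C(A)-b,0\}$. Define the \emph{edge-by-edge count}
\begin{equation}\label{eq:plus}
B^+(f,b):=\max_{A\subseteq E}\Big(\sum_{e\in A}f_e-p_b(A)\Big).
\end{equation}
Call $A$ \emph{admissible} if $c_e\le b$ and $C(A\setminus\{e\})\le b$ for all $e\in A$. Admissible sets have $C(A)\le2b$. Throughout, $\alpha:=1-1/\ee$, and $y(P):=\sum_{e\in P}y_e$ for $y\in\mathbb R^E$.

\begin{lemma}\label{lem:formula}
For every path flow $f$ that respects the capacities,
\begin{equation}\label{eq:star}
B^*(f,b)=\max_{A\subseteq E}\big(f[A]-p_b(A)\big).
\end{equation}
In both \eqref{eq:plus} and \eqref{eq:star}, some maximizer is a single edge or an admissible set.
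\end{lemma}

\begin{proof}
Spending $\min\{b,C(A)\}$ on $A$ leaves total capacity $p_b(A)$ there, which blocks at least $f[A]-p_b(A)$.

Conversely, $B(f,\cdot)$ is convex, so it is maximized at a vertex of the attack polytope. A vertex floods a set $A$ completely and possibly spends the rest of the budget on one more edge $e$. Dropping all traffic that meets $A$, and then any excess on $e$, loses at most $\max\{f[A],\,f[A\cup\{e\}]-p_b(A\cup\{e\})\}$.

For the last claim, let $A$ be an inclusion-minimal maximizer with $|A|\ge2$. If $C(A\setminus\{e\})>b$, deleting $e$ lowers $p_b$ by $c_e$ and the other term by at most $f_e\le c_e$, a contradiction. Hence every proper subset of $A$ has capacity at most $b$.
\end{proof}

Thus $B^*\le B^+\le b$, and $B^+$ is the loss on a parallel network with the same loads and capacities.

\begin{example}\label{ex}
Join two parallel networks in series, each with edges of capacities $2$ and $4$. Let the demand be $1$ and let $b=4$. Sending half of the traffic through both narrow edges and half through both wide edges gives $B^*=1/2$, which is optimal. Pairing each narrow edge with a wide edge gives the same loads, but flooding the narrow edges now blocks everything. Minimizing $B^+$ puts $1/3$ on each narrow edge and loses $2/3$. The router must therefore control which traffic different edges have in common.
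\end{example}

We will also use the pipage rounding of Ageev and Sviridenko \cite{as}, in the following form. It holds for any nonnegative weights $f_P$ on subsets $P$ of $E$.

\begin{lemma}\label{lem:pipage}
Let $\tau>0$, and let $z\in[0,1]^E$ and $y^0\ge0$ be supported on edges of capacity at most $\tau$.

(a) Some subset $A$ of the support of $z$ has $C(A)<c\cdot z+\tau$ and $f[A]\ge\sum_Pf_P\big(1-\prod_{e\in P}(1-z_e)\big)$.

(b) Let $y^1,\dots,y^j\ge0$ each have coordinate sum at most $1$, and put $y=y^0+\dots+y^j$. There is a set $A$ with $f[A]\ge\sum_Pf_P(1-\ee^{-y(P)})$ that consists of at most one edge from the support of each $y^l$, $l\ge1$, and a subset $A_0$ of the support of $y^0$ with $C(A_0)<c\cdot y^0+\tau$.
\end{lemma}

\begin{proof}
(a) The sum is convex along any line on which two coordinates of $z$ vary and $c\cdot z$ is fixed. We can therefore make one of any two fractional coordinates integral without decreasing it. Repeat, and round the last fractional coordinate up.

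(b) Independently draw at most one edge according to each $y^l$, $l\ge1$, and include each edge $e$ with probability $z_e=\min\{1,y_e^0\}$. A path $P$ is missed with probability at most $\ee^{-y(P)}$. Fix the best outcome of the $j$ draws, and apply (a) to the paths that they miss.
\end{proof}

\section{Problem Hardness}

This section gives lower bounds for the following problem.

\begin{problem}\label{prob}
For a fixed ratio $\gamma\ge1$, given a network, its demands and a budget $b$, output a list of weighted paths $f\in\mathcal F$ with $B^*(f,b)\le\gamma\BSE(b)$.
\end{problem}

\begin{theorem}\label{thm:hard}
Let $\gamma<\ee/(\ee-1)$, and let the number of pairs be part of the input. Unless $\mathrm P=\mathrm{NP}$, Problem \ref{prob} has no polynomial-time algorithm, even on acyclic networks with two distinct capacities.
\end{theorem}

It is not enough to encode a hard coverage problem for the attacker, since the router might find a good policy without knowing its value. We instead let the router choose among $n$ coverage instances that the attacker can attack simultaneously. We must also stop the router from changing routes at shared edges. The next lemma, proved in Appendix~\ref{app:words}, does this. Write $[N]=\{1,\dots,N\}$.

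\begin{lemma}\label{lem:words}
For every integer $\Delta\ge2$ and $\delta>0$, there are an integer $N$ and $\Delta$ nonempty lists of words in $[N]^\Delta$, all of equal length, such that:
\begin{enumerate}
\item the bipartite graph that joins each entry $w$ of each list to the points $(a,w_a)$, $a\in[\Delta]$, has no cycle of length at most $2\Delta$;
\item each product set $Z_1\times\dots\times Z_\Delta\subseteq[N]^\Delta$ contains at least a fraction $\prod_a(|Z_a|/N)-\delta$ of each list.
\end{enumerate}
\end{lemma}

We use Feige's reduction \cite[Theorem 5.3 and its proof]{feige}. For each $\delta>0$, there is a constant $D$ and a polynomial-time map from Boolean formulas to set systems whose sets are divided into $k$ groups. Sets and groups have size at most $D$, and each element lies in between $1$ and $D$ sets. If the formula is satisfiable, some choice of one set per group covers all elements. Otherwise, any $k$ sets cover at most a fraction $\alpha+\delta$. Given $\delta$, the number $k$ depends only on the size of an intermediate gap 3SAT-5 formula, which can be replicated without changing its gap. We may thus assume that any fixed number of formulas yield the same $k$, and universes larger than any given constant.

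\begin{proof}[Proof of Theorem \ref{thm:hard}]
Choose constants $n\ge2$ and $\delta\in(0,1)$ with
\begin{equation}\label{eq:gap}
\gamma\,\frac{\alpha+2\delta}{1-\delta}<1-\frac1n .
\end{equation}
Apply the reduction to formulas $\varphi_1,\dots,\varphi_n$, with disjoint universes.

\emph{The network.} A \emph{bundle} $S$ is an $n$-tuple of sets, one from each system, whose groups have the same index. Write $u\in S$ if the element $u$ belongs to one of these sets. Bundles have bounded size, and each element is in boundedly many bundles. Greedy coloring therefore gives colors $\chi(S),\chi(u)\in[\Delta]$, for a constant $\Delta$, such that bundles sharing an element have distinct colors, and so do elements sharing a bundle. Fix the constant-size lists of Lemma \ref{lem:words}, and set $b=kN$.

For each bundle $S$ and $v\in[N]$, create an edge $(S,v)$ of capacity $1$ with its own endpoints, called a \emph{link}. All other edges will have capacity $b+1$. For each element $u$ and entry $w$ of list $\chi(u)$, create a \emph{lane} $(u,w)$. This is a path through the links $(S,w_{\chi(S)})$, $S\ni u$, in increasing order of color, with new edges between consecutive links. The network is acyclic, and each directed path contains at most $\Delta$ links.

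Consider the incidence graph of lanes and links. The map $(u,w)\mapsto w$, $(S,v)\mapsto(\chi(S),v)$ sends it into the graph of Lemma \ref{lem:words}, and the colorings make this map injective on every neighborhood. Cycles map to non-backtracking closed walks, so the incidence graph has no cycle of length at most $2\Delta$.

It follows that a lane $L$ is the only path from its first link to its last. Indeed, suppose another such path first leaves $L$ at a link $v$, along a lane $L'$. The rest of the path gives a walk from $L'$ to $L$ in the incidence graph that avoids $v$. This closes a cycle of length at most $2\Delta$.

Call two lanes \emph{related} if some directed path contains a link of each. Each lane is related to boundedly many others. For large universes, at least a fraction $1-\delta$ of the $n$-tuples with one lane from each system are therefore pairwise unrelated. For each such tuple, add a source joined to the starts of its lanes and a destination joined from their ends. Each pair then has exactly $n$ paths. Give the pairs equal demands that total $1$. Exceeding the budget costs at least $1$ in \eqref{eq:star}, so $B^*(f,b)$ is the maximum of $f[A]$ over sets $A$ of at most $b$ links.

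\emph{The gap.} Suppose that $\varphi_j$ is the only unsatisfiable formula. Given an attack $A$, let $z_S$ be the fraction of the links $(S,v)$ that lie in $A$, so $\sum_Sz_S\le k$. By Lemma \ref{lem:words}, the fraction of the lanes of $u$ that meet $A$ is at most $1-\prod_{S\ni u}(1-z_S)+\delta$. Average over the elements of system $j$, and apply Lemma \ref{lem:pipage}(a) to the bundles with unit costs. Since $k$ bundles contain at most $k$ sets of that system, $A$ meets at most a fraction $\alpha+2\delta$ of its lanes. Routing every pair on its $j$th lane shows that $\BSE(b)\le(\alpha+2\delta)/(1-\delta)$.

On the other hand, the covers of the other $n-1$ systems combine into $k$ bundles. Flooding their $kN$ links blocks all traffic outside the lanes of system $j$. By \eqref{eq:gap}, a solution to Problem \ref{prob} must send more than $1/n$ on system $j$.

Hence an algorithm for Problem \ref{prob} lets us name, for any $n$ formulas, an index $j$ for which the statement ``$\varphi_j$ is the only unsatisfiable formula'' is false. We simply take a least-used system.

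\emph{Deciding satisfiability.} We finish with a pruning argument from the theory of membership comparable sets \cite{ogi}. Given $\psi_1,\dots,\psi_n$, put $\varphi_j=\bigvee_{l\ne j}\psi_l$. If $\psi_j$ is the only satisfiable $\psi_l$, then $\varphi_j$ is the only unsatisfiable $\varphi_l$. So we can always discard one $\psi_j$ without discarding the only satisfiable one. Starting from any formula, branch on its variables one at a time, and after each step prune the list to fewer than $n$ formulas. This decides satisfiability in polynomial time.
\end{proof}

Some hardness remains with one source and one destination, the setting of \cite{ghm}. The proof is in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:single}
There is a constant $\gamma>1$ for which Problem \ref{prob} is NP-hard on acyclic networks with a single pair.
\end{theorem}

\section{Equilibria}\label{sec:eq}

In this section we match Theorem \ref{thm:hard}, and then show that the barrier disappears on well-connected networks.

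\begin{theorem}\label{thm:main}
For every fixed $\gamma>\ee/(\ee-1)$, Problem \ref{prob} can be solved in polynomial time on all directed networks, with any number of pairs. The algorithm can also return a hop-by-hop policy with the same guarantee. In it, sources mark traffic with tags whose number depends only on $\gamma$, and each node splits traffic in proportions that depend only on tag and destination.
\end{theorem}

The idea is to bound the loss by \emph{writing off} some traffic as lost and counting the rest edge by edge. In Example \ref{ex}, writing off the narrow path certifies that an attack on both narrow edges blocks only $1/2$. Against an attack on a wide edge, nothing should be written off. Different divisions of the budget thus need different write-offs, and traffic must be classified by the set of cases in which it is written off. We first reduce to polynomially many cases, which still leaves exponentially many classes. We then reduce to constantly many.

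\subsection{Attack templates}

Let $\eps=\min\{1,\gamma-1/\alpha\}$. Fix an integer $k\ge3$ with
\[
\rho:=\frac1{\alpha(1-1/k)^2}\le\frac1\alpha+\frac\eps2,
\]
and put $K=k^2$. A \emph{template} is a vector $x=(x_0,\dots,x_K)\ge0$. It provides $K$ \emph{slots} for individual edges, and an allowance $x_0$ for small edges. Define
\begin{align*}
Y_0(\tau)&:=\{y\ge0: c\cdot y\le\tau,\ y_e=0\text{ if }c_e>\tau/k\},\\
Y_j(\tau)&:=\{y\ge0: \textstyle\sum_ey_e\le1,\ y_e=0\text{ if }c_e>\tau\}
\end{align*}
for $1\le j\le K$, and let $Y(x):=Y_0(x_0)+\dots+Y_K(x_K)$. For a policy $f$, let
\[
\Phi(x):=\max_{y\in Y(x)}\sum_Pf_P\min\{1,y(P)\}.
\]
Both $Y$ and $\Phi$ are nondecreasing in $x$.

A \emph{scenario} is a pair $\sigma=(b,x)$ in which $x_1\ge\dots\ge x_K$ belong to $\{0\}\cup\{c_e:e\in E\}$, and which has one of two forms:
\begin{itemize}
\item \emph{Short:} $x_0=0$, exactly $j\ge1$ slots are nonzero, $x_1\le b$, and $x_1+\dots+x_{j-1}\le b$. Its penalty is $p(\sigma):=\max\{x_1+\dots+x_j-b,0\}$.
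\item \emph{Long:} $x_K>0$, $\sum_{l\ge1}x_l\le b$, and $x_0=b-\sum_{l\ge1}x_l+kx_K$. Its penalty is $p(\sigma):=0$.
\end{itemize}
There are at most $2(m+1)^K$ scenarios for each budget.

\begin{lemma}\label{lem:scen}
(a) For every nonempty admissible set $A$, some scenario $\sigma=(b,x)$ has $\mathbf 1_A\in Y(x)$ and $p(\sigma)\le p_b(A)$.

(b) For every policy $f$ and scenario $\sigma=(b,x)$,
\[
\Phi(x)-p(\sigma)\le\rho B^*(f,b),\qquad\Phi(x)\le KB^*(f,b).
\]
\end{lemma}

\begin{proof}
(a) If $|A|\le K$, its sorted capacities give a short scenario. Otherwise its $K$ largest capacities give a long one. The remaining edges each have capacity at most $x_K\le x_0/k$, and their total is at most $b+x_K-\sum_{l\ge1}x_l\le x_0$.

(b) Let $y=\sum_ly^l$ attain $\Phi(x)$, where $y^l\in Y_l(x_l)$.

Suppose first that $\sigma$ is long. Apply Lemma \ref{lem:pipage}(b) with $(1-1/k)y^0$ in place of $y^0$ and $\tau=x_0/k$. Since $1-\ee^{-u}\ge\alpha\min\{1,u\}$, we obtain a set $A$ with $f[A]\ge\alpha(1-1/k)\Phi(x)$ and $C(A_0)\le x_0$. Divide the slots into $k$ blocks of size $k$. Leaving one block unused gives a set of capacity at most $x_0+\sum_{l\ge1}x_l-kx_K=b$. Each path that meets $A$ meets at least $k-1$ of these $k$ sets. Hence $\Phi(x)\le\rho B^*(f,b)$, and $\rho<4<K$.

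Now suppose that $\sigma$ is short. Each edge allowed in a slot has $c_e\le b$, so $f_e\le B^*(f,b)$. This gives $\Phi(x)\le KB^*(f,b)$. For the other bound, the rounding must shrink the penalty as much as it shrinks the coverage. Draw at most one edge for each of the $j$ slots, independently according to $y^l$. With probability $\alpha$ keep all slots, and otherwise empty a uniformly random one. The resulting set $A$ is within budget in the second case, so $\mathbb E\,p_b(A)\le\alpha p(\sigma)$.

Fix $P$ and put $u=y(P)/j\in[0,1]$. By Maclaurin's inequalities for the numbers $1-y^l(P)$, the probability that $A$ misses $P$ is at most
\[
q(u):=\alpha(1-u)^j+(1-\alpha)(1-u)^{j-1}.
\]
We claim that $q(1/j)=(1-1/j)^{j-1}(1-\alpha/j)\le1/\ee$. For $j=1$ this is an equality. For $j\ge2$,
\begin{align*}
(j-1)\ln(1-1/j)&=-1+\sum_{n\ge1}\frac{j^{-n}}{n(n+1)}\\
&\le-1+\frac{2(1-\ln2)}{j}.
\end{align*}
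The claim follows from $2(1-\ln 2)<0.62<\alpha$ and $\ln(1-\alpha/j)\le-\alpha/j$.

The function $q$ is convex and nonincreasing, with $q(0)=1$. So $A$ meets $P$ with probability at least $\alpha\min\{1,y(P)\}$. Lemma \ref{lem:formula} now gives $B^*(f,b)\ge\alpha(\Phi(x)-p(\sigma))$.
\end{proof}

\subsection{A constant number of templates}

We cannot reduce the number of templates by rounding capacities, because a small change can decide whether two edges fit the budget together. The next lemma adapts the templates to the policy instead. Its proof is an energy-increment argument in the spirit of weak regularity \cite{fk}.

\begin{lemma}\label{lem:few}
For each $\delta\in(0,1]$ there is an integer $Q=Q(K,\delta)$ with the following property. Let $f$ be a policy on any network, let $\Lambda>0$, and let $T=T_0\times\dots\times T_K$, where each $T_j\subset[0,\infty)$ is finite and contains $0$. Then there is a list of at most $Q$ templates in $T$ such that every $z\in T$ with $\Phi(z)\le\Lambda$ has a listed $\bar x\ge z$ with
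\[
\Phi(\bar x)\le\Phi(z)+\delta\Lambda .
\]
\end{lemma}

\begin{proof}
Consider vectors indexed by the paths with $f_P>0$, with inner product $\langle u,v\rangle=\Lambda^{-1}\sum_Pf_Pu_Pv_P$. All vectors $v,h$ below have entries in $[0,1]$. Put $\phi=\Phi/\Lambda$ and $\eta=\delta/(K+2)$.

Let $V_j(\tau)$ be the set of $v$ for which some $y\in Y_j(\tau)$ satisfies $v_P\le y(P)$ for all $P$. It is compact, convex and nondecreasing in $\tau$. Moreover, $\phi(x)$ is the maximum of $\langle\mathbf 1,\min\{\mathbf 1,\sum_jv^j\}\rangle$ over $v^j\in V_j(x_j)$. Define
\begin{align*}
\psi_j(\tau,h)&:=\max_{v\in V_j(\tau)}\langle\mathbf 1-h,v\rangle,\\
\Psi(x,h)&:=\langle\mathbf 1,h\rangle+\sum_{j=0}^K\psi_j(x_j,h).
\end{align*}
Since $\min\{1,u\}=\min_{a\in[0,1]}(a+(1-a)u)$, the minimax theorem gives $\phi(x)=\min_h\Psi(x,h)$. If $\phi(x)\le1$, each $v\in V_j(x_j)$ has $\|v\|^2\le\langle\mathbf 1,v\rangle\le1$, so $\psi_j(x_j,\cdot)$ is $1$-Lipschitz.

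Let $h^x$ attain
\[
W(x):=\min_h\big(\Psi(x,h)+\eta\|h\|^2\big).
\]
Because $\|h\|^2\le\langle\mathbf 1,h\rangle\le\Psi(x,h)$, we have $0\le W(x)\le(1+\eta)\phi(x)$.

We build a tree of templates $x\in T$ with $\phi(x)\le1$, rooted at $0$. At a node $x$, let $\bar x_j$ be the largest $\tau\in T_j$ with $\psi_j(\tau,h^x)\le\psi_j(x_j,h^x)+\eta$. Put $\bar x$ on the list. Then $\bar x\ge x$ and
\begin{equation}\label{eq:bar}
\phi(\bar x)\le\Psi(\bar x,h^x)\le W(x)+(K+1)\eta\le\phi(x)+\delta .
\end{equation}
For each $j$ with $\bar x_j<\max T_j$, form $x'$ from $x$ by replacing $x_j$ with the successor of $\bar x_j$ in $T_j$. Make $x'$ a child of $x$ if $\phi(x')\le1$.

For such a child, put $h'=h^{x'}$ and $d=\|h'-h^x\|$. Strong convexity gives
\[
\Psi(x,h')+\eta\|h'\|^2\ge W(x)+\eta d^2 .
\]
Monotonicity, the choice of $x'_j$ and the Lipschitz bound give
\[
\psi_j(x'_j,h')-\psi_j(x_j,h')\ge\max\{0,\eta-2d\}.
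\]
The two left-hand sides add up to $W(x')$. Whether $d\ge\eta/4$ or $d<\eta/4$, we get $W(x')\ge W(x)+\eta^3/16$. Since $W\le2$ on the tree, its depth is at most $32/\eta^3$. Each node has at most $K+1$ children, so the length of the list is bounded in terms of $K$ and $\delta$.

Finally, let $z\in T$ with $\phi(z)\le1$, and take a deepest node $x\le z$. If $z_j>\bar x_j$ for some $j$, the corresponding $x'$ satisfies $x'\le z$ and hence is a child, a contradiction. So $x\le z\le\bar x$, and \eqref{eq:bar} gives $\phi(\bar x)\le\phi(z)+\delta$.
\end{proof}

\subsection{The routing program}\label{sec:lp}

We state the program for a finite set $\pi$ of budgets, which Section \ref{sec:info} will need. Let $\Sigma$ be the set of scenarios with budget in $\pi$. Let $T_j$ consist of $0$ and all values of $x_j$ that occur in $\Sigma$. A \emph{tag} is a set $\theta\subseteq\Sigma$, which lists the scenarios in which the tagged traffic is written off. A \emph{box} is a set $\{(b,x)\in\Sigma:b\le\bar b,\ x\le\bar x\}$ with $\bar b\in\pi$ and $\bar x\in T$. There are polynomially many boxes.

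Given a family $\Theta$ of tags, the program $\mathrm{LP}(\pi,\Theta)$ has a variable $\beta_b\ge0$ for each $b\in\pi$. For each pair $i$ and tag $\theta\in\Theta$, it has a nonnegative $s_i$--$t_i$ edge flow $g^{i\theta}$ of value $r^{i\theta}\ge0$. With $g_e:=\sum_{i,\theta}g_e^{i\theta}$, the constraints are
\begin{equation}\label{eq:lp1}
\sum_\theta r^{i\theta}=r_i,\qquad g_e\le c_e,\qquad\beta_b\ge g_e-p_b(\{e\}),
\end{equation}
and, for every $\sigma=(b,x)\in\Sigma$,
\begin{equation}\label{eq:lp2}
\beta_b\ge\sum_{i,\,\theta\ni\sigma}r^{i\theta}+\max_{y\in Y(x)}\sum_{i,\,\theta\not\ni\sigma}y\cdot g^{i\theta}-p(\sigma).
\end{equation}
Each $Y_j(x_j)$ is a simplex, so \eqref{eq:lp2} amounts to at most $(m+1)^{K+1}$ linear inequalities. We make two observations.

\emph{1) A feasible solution gives a policy $\hat f$ with $B^*(\hat f,b)\le\beta_b$ for all $b\in\pi$.} Decompose each $g^{i\theta}$ into paths and discard cycles. For a nonempty admissible $A$, take $\sigma$ from Lemma \ref{lem:scen}(a). Then $\hat f[A]$ is at most the traffic written off in $\sigma$ plus the total load of the other traffic on $A$. So \eqref{eq:lp2} gives $\hat f[A]-p_b(A)\le\beta_b$. Single edges are covered by \eqref{eq:lp1}, and Lemma \ref{lem:formula} applies.

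\emph{2) Every policy $f$ has a good write-off for each template $\bar x$.} By the minimax theorem, there are $h_P\in[0,1]$ with
\[
\sum_Pf_Ph_P+\max_{y\in Y(\bar x)}\sum_Pf_P(1-h_P)y(P)=\Phi(\bar x).
\]
View the traffic on $P$ as an interval of length $f_P$. Let $H(\bar x)$ consist of the initial fraction $h_P$ of each interval, so that its mass satisfies $|H(\bar x)|\le\Phi(\bar x)$. Suppose that the traffic written off in $\sigma=(b,x)$ is $H(\bar x)\cup H'$, where $\bar x\ge x$. Then the right-hand side of \eqref{eq:lp2} is at most
\begin{equation}\label{eq:off}
\Phi(\bar x)+|H'|-p(\sigma).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi=\{b\}$, $\delta=\eps/(8K)$ and $Q=Q(K,\delta)$. For each choice of at most $Q$ boxes, solve $\mathrm{LP}(\pi,\Theta)$, minimizing $\beta_b$, where $\Theta$ consists of their at most $2^{2^Q}$ Boolean combinations. Return the policy given by the best solution. This takes polynomial time. By observation 1, it suffices to exhibit a solution with $\beta_b\le\gamma\beta$, where $\beta=\BSE(b)$.

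Let $f$ be a SE policy. Its loads satisfy \eqref{eq:lp1} whenever $\beta_b\ge\beta$. If $\beta=0$, Lemma \ref{lem:scen}(b) gives $\Phi(x)=0$ in every scenario. Then $y(P)=0$ for all $y\in Y(x)$ and all used paths, so the empty tag suffices.

Otherwise, apply Lemma \ref{lem:few} with $\Lambda=K\beta$. In scenario $(b,x)$, write off $H(\bar x)$, where $\bar x$ is the listed template above $x$ with the least value of $\Phi$, and ties are broken by list order. By Lemma \ref{lem:scen}(b), the bound \eqref{eq:off} is at most $(\rho+\delta K)\beta\le\gamma\beta$. Tag each point of traffic with the set of scenarios in which it is written off. The choice of $\bar x$ depends only on which listed templates lie above $x$. All tags are therefore Boolean combinations of the same $Q$ or fewer boxes, as required.

For the hop-by-hop policy, add together the flows with the same tag and destination, cancel cycles, and split proportionally at each node. This preserves the amount of traffic with each tag and increases none of its edge loads. The argument of observation 1 uses nothing else.
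\end{proof}

\subsection{Well-connected networks}

Example \ref{ex} shows that counting edge by edge can mislead the router. This effect vanishes when the attacker is far from being able to disconnect any pair.

\begin{theorem}\label{thm:conn}
Let $0<\eps\le1/20$. Suppose that each pair, on its own, can send $\eps^{-4}b$ units under the capacities $\min\{c_e,b\}$. Then
\[
\BSE(b)\le\min_{f\in\mathcal F}B^+(f,b)\le(1+20\eps)\BSE(b).
\]
On every network, minimizing $B^+(f,b)$ over $\mathcal F$ has a fully polynomial-time approximation scheme.
\end{theorem}

Since $B^*\le B^+$, the scheme gives a nearly optimal policy under this connectivity assumption. It also does so on every parallel network, where $B^*=B^+$.

To prove the theorem, we remove a small amount of traffic from a SE policy so that overlaps no longer matter, and then spread that traffic thinly. Fix a SE policy $f$, and put $\beta=\BSE(b)$ and $\eta=\eps^3$. Let $\mathcal A$ be the family of admissible sets with $p_b(A)\le\beta$. The following lemma is proved in Appendix~\ref{app:spread}.

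\begin{lemma}\label{lem:spread}
Let $A$ be a random member of $\mathcal A$, with $y=\mathbb E\,\mathbf 1_A$ and $\bar p=\mathbb E\,p_b(A)$. Then
\[
\sum_Pf_P\min\{\eta,y(P)\}-\bar p\le(1+10\eps)\beta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
The first inequality holds because $B^*\le B^+$. For the second, we may assume $(1+20\eps)\beta<b$, since $B^+\le b$. By Lemma \ref{lem:spread} and the minimax theorem, there are $h_P\in[0,1]$ such that the flow $g_P=f_P(1-h_P)$ satisfies
\[
\eta\sum_Pf_Ph_P+\sum_{e\in A}g_e-p_b(A)\le(1+10\eps)\beta
\]
for all $A\in\mathcal A$. Taking $A=\emptyset$ shows that at most $1.5\beta/\eta$ units were removed. A nonempty admissible maximizer $A$ in $B^+(g,b)$ lies in $\mathcal A$, because comparison with $A\setminus\{e\}$ gives $p_b(A)\le g_e\le f_e\le\beta$. Single edges have value at most $\beta$. Hence $B^+(g,b)\le(1+10\eps)\beta$.

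Let $\kappa=2\eps\beta/b\le2\eps$, and call $e$ \emph{full} if $g_e>c_e-\kappa\min\{c_e,b\}$. The full edges have total capacity less than $b$. Otherwise, a minimal set of them with capacity at least $b$ would have $\sum\min\{c_e,b\}\le2b$, and would give
\[
B^+(g,b)\ge(1-4\eps)b>(1-4\eps)(1+20\eps)\beta\ge(1+10\eps)\beta .
\]
Removing all traffic that meets a full edge therefore removes at most $\beta$ more, and at most $2\beta/\eta$ in total.

Route each pair's removed traffic along a scaled copy of its flow of value $\eps^{-4}b$. This adds at most $\kappa\min\{c_e,b\}$ to each load, so the result lies in $\mathcal F$. The total load on a single edge or admissible set rises by at most $2\kappa b=4\eps\beta$. By Lemma \ref{lem:formula}, the new policy has $B^+\le(1+14\eps)\beta$.

For the scheme, note that minimizing $B^+$ is a linear program over edge flows with one constraint for each set $A$. Fix an accuracy $\xi\in(0,1)$ and feasible loads $g$. Let $\mu\le B^+(g,b)$ be the largest load on an edge with $c_e\le b$. If $\mu>0$, round the loads on these edges down to multiples of $\xi\mu/m$, and use the knapsack dynamic program to find a set of least capacity for each rounded total. By Lemma \ref{lem:formula}, the best among these sets, the single edges and $\emptyset$ has value at least $(1-\xi)B^+(g,b)$. For a trial value $v$, we thus either find a violated constraint or certify $B^+(g,b)\le v/(1-\xi)$. The ellipsoid method with this approximate separation routine, as in \cite{kk}, and binary search on $v$ complete the proof.
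\end{proof}

\section{Limited Information}\label{sec:info}

We now suppose that the router only knows a finite set $\pi$ containing the budget. A policy is then described by its \emph{loss curve} $b\mapsto B^*(f,b)$. One linear program captures all attainable curves within the optimal ratio.

\begin{theorem}\label{thm:info}
Fix a rational $\gamma>\ee/(\ee-1)$. Given a network, its demands and an explicitly listed finite set $\pi$ of budgets, one can construct in polynomial time a linear program with variables that include $(\beta_b)_{b\in\pi}$, such that:
\begin{enumerate}
\item every rational feasible solution yields, in polynomial time, a policy $\hat f$ with $B^*(\hat f,b)\le\beta_b$ for all $b\in\pi$;
\item for every policy $f$, some feasible solution has $\beta_b=\gamma B^*(f,b)$ for all $b\in\pi$.
\end{enumerate}
\end{theorem}

Using a separate tag for each budget would give exponentially many combinations. However, the traffic written off against a weak attacker is negligible beside the loss to a much stronger one. It can remain written off, so each point of traffic needs detailed information about only a few scales of loss.

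\begin{proof}
Take $\eps$, $K$, $\rho$, $\delta$ and $Q$ as in the proof of Theorem \ref{thm:main}. Choose an integer $w$ with $2^w\ge32QK/\eps$. Let $\Theta$ consist of all Boolean combinations of at most $w+1+wQ$ boxes. This family has polynomial size. We use $\mathrm{LP}(\pi,\Theta)$, for which part 1 is observation 1 of Section \ref{sec:lp}.

For part 2, fix $f$. Say that $b$ has \emph{level} $\ell\in\mathbb Z$ if $2^{\ell-1}<B^*(f,b)\le2^\ell$, and level $-\infty$ if $B^*(f,b)=0$. The level is nondecreasing in $b$. At level $-\infty$, write off nothing, as before.

For each finite level $\ell$ that occurs, apply Lemma \ref{lem:few} with $\Lambda=K2^\ell$. Assign a listed template $\bar x$ to each scenario of that level by the rule in the proof of Theorem \ref{thm:main}. Let $H^\ell$ be the union of the sets $H(\bar x)$ over the assigned templates, so that $|H^\ell|\le2QK2^\ell$. In a scenario of level $\ell$, write off $H(\bar x)\cup H'$, where $H'=\bigcup_{\ell'\le\ell-w}H^{\ell'}$. Then \eqref{eq:off} is at most
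\[
\rho B^*(f,b)+\delta K2^\ell+4QK2^{\ell-w}\le\big(\rho+\tfrac\eps2\big)B^*(f,b),
\]
which is at most $\gamma B^*(f,b)$. The constraints \eqref{eq:lp1} hold by Lemma \ref{lem:formula}.

It remains to check that all tags lie in $\Theta$. A point of traffic in no $H^\ell$ has the empty tag. Otherwise, let $\ell_0$ be the least level with the point in $H^{\ell_0}$. The point is never written off below level $\ell_0$, and is always written off from level $\ell_0+w$ onward. At each of the $w$ remaining levels, its status depends only on which templates of that level's list lie above $x$. Its tag is thus determined by at most $w+1$ budget thresholds and $wQ$ template thresholds, each of which is a box.
\end{proof}

The theorem has three consequences. First, given loss targets for the budgets in $\pi$, we can either meet all of them within the factor $\gamma$ or certify that no policy meets them exactly. Second, given a prior on $\pi$, as in Bayesian security games \cite{par}, minimizing the mean of $\beta_b$ approximates the least expected loss within $\gamma$. Theorem \ref{thm:hard} shows that the threshold for this problem is again $\ee/(\ee-1)$.

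Third, consider the \emph{value of information} of \cite{ghm}, here taken over a finite set:
\[
V(\pi):=\min_{f\in\mathcal F}\max_{b\in\pi}\big(B^*(f,b)-\BSE(b)\big).
\]
Let $L_b$ be the least feasible value of $\beta_b$, so that $\BSE(b)\le L_b\le\gamma\BSE(b)$. By part 2, the minimum of $\max_b(\beta_b-\gamma L_b)$ is at most $\gamma V(\pi)$. We can therefore compute a single policy with
\[
B^*(\hat f,b)\le\gamma^2\BSE(b)+\gamma V(\pi)\quad\text{for all }b\in\pi .
\]

\section{Conclusion}

Assuming $\mathrm P\ne\mathrm{NP}$, we showed that the router's problem on directed multicommodity networks has approximation threshold $\ee/(\ee-1)$. For a known budget, every larger ratio is achieved by local forwarding with a constant number of tags. The same ratios hold for loss targets or a prior over a finite set of budgets. When all pairs are highly connected relative to the budget, the parallel-network formula is asymptotically correct.

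Two questions remain. For a single pair, we have only shown that the threshold is greater than $1$ and at most $\ee/(\ee-1)$. It would also be valuable to approach $\ee/(\ee-1)$ with a running time whose exponent does not depend on the accuracy.

\appendices

\section{Proof for Lemma \ref{lem:words}}\label{app:words}

We use the deletion method of Erd\H{o}s \cite{erdos}. Draw $M=\lceil N\ln N\rceil$ independent uniform words for each list. By Hoeffding's inequality and a union bound, property 2 holds with $\delta/2$ in place of $\delta$, except with probability at most $\Delta2^{\Delta N}\ee^{-\delta^2M/2}$. This tends to $0$ as $N\to\infty$.

The expected number of cycles of length $2j$ is at most $(\Delta N)^j(\Delta M)^jN^{-2j}$. The expected number of length at most $2\Delta$ is therefore $O((\ln N)^\Delta)$. For large $N$, some outcome has the property above and at most $\sqrt M$ short cycles. Delete exactly $\lfloor\sqrt M\rfloor$ entries from each list, including an entry from every short cycle. Each fraction falls by at most $1/\sqrt M\le\delta/2$. \hfill$\blacksquare$

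\section{Proof for Theorem \ref{thm:single}}\label{app:single}

For some constant $\delta\in(0,1/2]$, the following is NP-hard. Given a tripartite graph with parts $U_1,U_2,U_3$ and an integer $k\ge1$, distinguish whether some $k$ vertices cover all edges or every $k$ vertices miss at least a fraction $\delta$ of them. To see this, apply the standard vertex cover reduction to gap 3SAT-5 \cite{feige}. This gives a bounded-degree graph whose cover number has a gap linear in the number of edges. Subdividing each edge twice makes the graph tripartite and raises its cover number by exactly the original number of edges.

Set $b=4k$ and send one unit from $s$ to $t$. Replace each graph vertex by an edge of capacity $1$, called a link. Add four special edges:
\begin{align*}
e_1&=(s,s_1),\ c_{e_1}=4k,& e_2&=(s,s_2),\ c_{e_2}=2k,\\
e_3&=(t_3,t),\ c_{e_3}=2k,& e_4&=(t_4,t),\ c_{e_4}=3k.
\end{align*}
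All other edges have capacity $b+1$. They lead from $s_1$ to $t_3$, $t_4$ and the links of $U_1\cup U_2$; from $s_2$ to $t_4$ and the links of $U_1$; from the links of $U_2$ to $t_3$; from the links of $U_3$ to $t$; and along each graph edge from its lower part to its higher part. As in Theorem \ref{thm:hard}, only sets with $C(A)\le b$ matter.

The three paths without links use $e_1e_3$, $e_1e_4$ and $e_2e_4$. Sending $1/3$ on each shows that $\BSE(b)\le2/3$. Put $\zeta=\delta/12$ and $\gamma=1+\zeta/3$, and let $f$ solve Problem \ref{prob}.

Suppose that there is a cover of size $k$. Consider the attacks $\{e_1\}$, $\{e_2,e_3\}$, and $e_4$ together with the cover. A path that uses $e_4$ or a graph edge meets the third attack and one of the first two. Every other path uses both $e_1$ and $e_3$. The three attacks therefore block at least $2$ in total. Each blocks at most $2\gamma/3$, so $f_{e_1}\ge2/3-4\zeta/9$.

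Suppose instead that every $k$ vertices miss a fraction $\delta$ of the edges. Send $1/3-2\zeta$ on the path $e_1e_3$, and $1/3+\zeta$ on each of $e_1e_4$ and $e_2e_4$. Then divert a total of $1/4$, spread evenly over the graph edges. An edge between $U_1$ and $U_2$ takes its share from $e_2e_4$, along the path through $e_2$, its two links and $e_3$. Any other graph edge takes its share from $e_1e_4$, along the path through $e_1$ and its two links.

The attacks $\{e_1\}$ and $\{e_2,e_3\}$ exhaust the budget, and each blocks $2/3-\zeta$. An attack containing $e_4$ has at most $k$ links and blocks at most $2/3+2\zeta-\delta/4=2/3-\zeta$. Any other attack consists of links and at most one of $e_2,e_3$, and blocks at most $1/3+\zeta+1/4\le2/3-\zeta$. Hence
\[
f_{e_1}\le B^*(f,b)\le\gamma(2/3-\zeta)\le2/3-7\zeta/9 .
\]
The load $f_{e_1}$ thus distinguishes the two cases. \hfill$\blacksquare$

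\section{Proof for Lemma \ref{lem:spread}}\label{app:spread}

We use a randomized form of linear grouping from bin packing \cite{fl}. Call an edge \emph{large} if $c_e>\eps b$, and \emph{small} otherwise. Each $A\in\mathcal A$ has at most $2/\eps$ large edges. Lay the large edges consecutively along $[0,\infty)$ in order of nonincreasing capacity, giving $e$ an interval of length $y_e$. Let $y^{\rm s}$ be the restriction of $y$ to small edges. Let $w_A$ be the total capacity of the small edges of $A$, and put $\bar w=\mathbb E\,w_A=c\cdot y^{\rm s}$. Write $G(z)=\sum_Pf_P(1-\ee^{-z(P)})$.

For each possible value of $A$, define $z^A$ as the sum of the following vectors.
\begin{itemize}
\item For each large $e\in A$, take a uniform point of its interval and shift it to the right by an independent uniform amount in $[0,\eps]$. Include the distribution of the edge found there, if any. That edge has capacity at most $c_e$.
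\item Include $y^{\rm s}\max\{w_A-\eps b,0\}/(\bar w+\eps b)$.
\end{itemize}
Lemma \ref{lem:pipage}(b), with $\tau=\eps b$, rounds $z^A$ to a set of capacity at most $C(A)$. By Lemma \ref{lem:formula}, $G(z^A)\le\beta+p_b(A)$.

Let $z'$ be the distribution of the edge, if any, at a uniform point of $[0,\eps]$. Let $z''=y^{\rm s}(b/2)/(\bar w+\eps b)$. Both round to sets of capacity at most $b$, so $G(z')\le\beta$ and $G(z'')\le\beta$.

Each random point above has density at most $1/\eps$. Hence $z^A$, $z'$ and $z''$ are all at most $Dy$ coordinatewise, where $D=2/\eps^2$. We also have
\[
\mathbb E\,z^A+\eps z'+4\eps z''\ge y .
\]
For large edges, this holds because the shifted points have intensity $1$ on the occupied part of $[\eps,\infty)$, while $\eps z'$ accounts for $[0,\eps]$. For small edges, the coefficient of $y^{\rm s}$ is at least $(\bar w-\eps b+2\eps b)/(\bar w+\eps b)=1$.

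If $0\le z\le Dy$ and $y(P)>0$, concavity gives
\[
1-\ee^{-z(P)}\ge\frac{z(P)}{y(P)}\cdot\frac{1-\ee^{-Dy(P)}}{D}.
\]
The last fraction is at least $(1-D\eta/2)\min\{\eta,y(P)\}$, and $D\eta/2=\eps$. Combining these bounds yields
\begin{align*}
(1-\eps)\sum_Pf_P&\min\{\eta,y(P)\}\\
&\le\mathbb E\,G(z^A)+\eps G(z')+4\eps G(z'')\\
&\le(1+5\eps)\beta+\bar p .
\end{align*}
Since $\bar p\le\beta$, the quantity in the lemma is at most $\frac{1+6\eps}{1-\eps}\beta\le(1+10\eps)\beta$. \hfill$\blacksquare$

\end{document}
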